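# Reward Learning from Response Times: Sharp Rates with Unknown Non-Decision Time and Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the drift-diffusion model, response times reduce the error of reward learning from exponential to polynomial in the reward bound $S$. Existing guarantees of this kind need the non-decision time to be known. We remove this requirement and determine the polynomial. The squared error per parameter is of order $S/n$ when the timing parameters are known, $S^2/n$ when the non-decision time is unknown, and $S^3/n$ when the barrier is unknown as well. The unknown parameters may depend on the query, the results extend to nonparametric reward classes, and all three exponents are optimal. For an unknown constant non-decision time, a new orthogonal score recovers the known-timing rate up to a parametric term and a second-order term, both polynomial in $S$. For linear rewards with known timing, we determine the minimax risk up to constants for every sample size, dimension and $S\ge1$.

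## 1 Introduction

A binary comparison says little about a strong preference, since the better option is chosen almost every time. If reward differences can be as large as $S$, estimates based on choices alone can have variance of order $e^{2S}/n$. Li et al. [LZR+24] showed that response times help in this situation. Sawarni, Sarmasarkar and Syrgkanis [SSS25] extended the idea to passively collected data through a Neyman-orthogonal loss. For linear rewards they prove asymptotic normality with variance polynomial in $S$. For a class with critical radius $\delta_n$, they bound the squared error by $\mathrm{poly}(S)\,\delta_n^2$ times a truncation level, plus a truncation bias and a higher-order nuisance error. Their bound on the preliminary reward estimate, which enters the nuisance error, is exponential in $S$.

Two later papers go further. Echenique, Fallah and Jordan [EFJ25] use a nuisance-free quadratic loss, which is the negative log-likelihood. They obtain squared error $O((Sd+S^3)/n)$ for linear rewards in dimension $d$. For general classes they obtain $O(S^2\log n)$ times the global Rademacher complexity. Echenique, Fallah, Huang and Jordan [EFHJ26] construct an unbiased estimate of the drift from a single trial. They use it to prove consistency with heterogeneous annotators and an unknown common barrier, and they discuss adjustments for non-decision time.

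The rates above assume that the *decision time* is observed. A clock records the decision time plus a *non-decision time*, spent on reading the query and entering the answer. Section 3 shows that an error in this offset biases the losses of both [SSS25] and [EFJ25] at first order. It is therefore not clear from those results whether the exponential gain survives when the offset must be learned. We show that it does, and at what cost.

**Our Contributions:**

- We prove a sharp inequality that bounds the difference of two drifts by the Hellinger distance between their laws, uniformly over non-decision times and barriers (Lemma 1).
- For linear rewards, we prove asymptotic normality with polynomial variance when the timing parameters are unknown and depend on $k$ features. The total variance is $O(Sd+S^2k)$ with unknown non-decision time, and $O(Sd+S^3k)$ if the barrier is also unknown (Theorem 1). With known timing, the minimax risk is of order $\min\{Sd/n,\,S^{3/2}/\sqrt n\}+S^2/n$ (Theorem 2).
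- For general classes, we give finite-sample bounds with query-dependent timing (Theorem 3). We also sharpen the bound of [SSS25] to a leading term $S^2\delta_n^2$, or $S\delta_n^2$ under a mild condition. This bound has no truncation and no exponential factor, and it extends to an unknown constant non-decision time (Theorem 4).
- We prove matching lower bounds. We also show that the exponential dependence returns if the non-decision time is random with an arbitrary unknown law (Theorem 5).

**Other Related Work.** Recovering diffusion parameters from moments is classical. The EZ method [WMG07] uses the choice frequency and two moments of the response time. Moment and likelihood estimators for the shifted inverse Gaussian law are studied in [PW79, CA81]. These works treat repeated trials of a single condition, whereas we need bounds that are uniform in the drift and apply with one trial per query. We take the pseudo-outcome from [EFHJ26], robust likelihood tests from [BB18], and the analysis of ridge regression from [MR22]. Our least-squares argument follows the small-ball approach of [Men15]. The use of orthogonality follows [CCD+18, SSS25], except that here the reward is the nuisance and the non-decision time is the target.

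## 2 Notations and Preliminaries

**Diffusion model.** A standard Brownian motion with drift $\mu$ starts at zero and stops at the first time $T$ at which it reaches $\pm a$. The sign of the barrier reached is the choice $Y$. The recorded time is $U=\tau+T$. For
$$\nu=(\mu,\tau,a)\in\Omega:=\mathbb R\times[0,1]\times[\tfrac12,2],$$
we write $P_\nu$ for the law of $(Y,U)$ and $p_\nu$ for its density. We have $\mathbb EY=\tanh(a\mu)$ and $\mathbb ET=a\tanh(a\mu)/\mu$.

**Preference-learning setup.** Queries $X$, which are pairs of alternatives, are drawn i.i.d. from an unknown law $\mathcal D$. Given $X$, the pair $(Y,U)$ has law $P_{(r_o(X),\tau_o(X),a_o(X))}$. The reward difference satisfies $|r_o|\le S$, where $S\ge1$. We put $t_o(X)=\mathbb E[T\mid X]$. We consider three regimes, indexed by $\kappa$.

| Regime | Non-decision time | Barrier |
|---|---|---|
| $\kappa=1$ | known | $a_o\equiv1$ |
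| $\kappa=2$ | unknown | $a_o\equiv1$ |
| $\kappa=3$ | unknown | unknown |

The main theorems of [SSS25] concern regime 1.

**Additional notations.** For functions, $\|\cdot\|$ is the $L_2(\mathcal D)$ norm, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ are the empirical norm and inner product. The sub-exponential norm is $\|\cdot\|_{\psi_1}$. The Hellinger distance is given by $H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. We assume that minimizers exist and that function classes are pointwise separable.

## 3 Incorporating Uncalibrated Response Time

Let $a=1$. The losses of [SSS25] and [EFJ25] are, respectively,
$$\mathbb E\big[(Y-(T-t(X))\mathfrak r(X)-r(X)t(X))^2\big]\qquad\text{and}\qquad\mathbb E\big[\tfrac12Tr(X)^2-Yr(X)\big].$$
Suppose a wrong offset is subtracted, so that $T$ is replaced by $T+\Delta$. A regression on the shifted times gives $t=t_o+\Delta$, and both losses are then minimized at
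$$r=r_o\,\frac{t_o}{t_o+\Delta}.$$
For large rewards the bias is about $\Delta r_o^2$ in size as $\Delta\to0$. The squared error is thus of order $\Delta^2$, rather than of the higher order stated in [SSS25, Appendix A.5]. Orthogonality in $t$ does not protect against a shift of the data.

The offset must therefore be estimated. Calibrating it against choice frequencies would bring back the factor $e^{2S}$, so we use the shape of the time distribution.

### 3.1 A separation inequality

**Lemma 1.** *Let $\nu,\nu'\in\Omega$, $b=1+\max(|\mu|,|\mu'|)$ and $H=H(P_\nu,P_{\nu'})$. Then*
$$|\mu-\mu'|+|\tau-\tau'|+|a-a'|\lesssim b^{3/2}H.$$
*If $a=a'$, then $|\mu-\mu'|\lesssim bH$.*

The exponents have a simple interpretation. For large drift, the mean time reveals $\mu$ when $\tau$ and $a$ are known. An unknown $\tau$ can absorb the mean, which leaves the variance. An unknown $a$ can absorb the variance too, which leaves the skewness. Each step costs a factor $\sqrt b$.

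### 3.2 An orthogonal score and a regression loss

Let $a=1$. Given $\mu$, put $b=1+|\mu|$, $\omega=b^{3/2}$ and $s_\mu=\mu^2/2$. With $\omega$ held fixed, define
$$K(s)=-\sum_{j\ge1}\log\Big(1-\frac{i\omega}{s+\pi^2(2j-1)^2/8}\Big),\qquad
\Lambda(z)=b^{-1/2}\Big(\operatorname{Im}z-\frac{\operatorname{Im}K'(s_\mu)}{\operatorname{Re}K'(s_\mu)}\operatorname{Re}z\Big).$$
Our score for the non-decision time is
$$\psi_{\mu,\tau}(u)=\Lambda\big(e^{i\omega(u-\tau)-K(s_\mu)}-1\big).$$

**Lemma 2.** *We have $|\psi_{\mu,\tau}|\lesssim1$. Let $\nu=(\mu,\tau,1)$ and $\nu'=(\mu',\tau',1)$ lie in $\Omega$, and let $H=H(P_\nu,P_{\nu'})$. Then $|\tau'-\tau|\lesssim H$. If $b|\tau'-\tau|\le1$, then*
$$\big|\mathbb E_{\nu'}\psi_{\mu,\tau}(U)-b(\tau'-\tau)\big|\lesssim H^2 .$$

An error in the drift therefore affects the score only at second order, with a constant that does not depend on $\mu$.

Once the offset is estimated, we regress on the pseudo-outcome $Yw(T)$ of [EFHJ26], where
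$$w(t)=\frac{\sum_{j\ge0}\big((2j+1)^2/t-1\big)e^{-2j(j+1)/t}}{\sum_{j\ge0}(-1)^j(2j+1)e^{-2j(j+1)/t}}\quad(t>0),\qquad w(t)=0\quad(t\le0).$$
The first claim below is their Theorem 1.

**Lemma 3.** *For $a=1$ we have $\mathbb E[Yw(T)]=\mu$ and $\|Yw(T)-\mu\|_{\psi_1}\lesssim\sqrt{1+|\mu|}$. Moreover, $|w'(t)|\lesssim1+t^{-2}$ for $t>0$.*

Lemmas 1–3 are proved in Appendix A. They lead to the following procedure.

> **Meta-Algorithm 1.**
> **Input:** two independent samples of size $n$, a reward class $\mathcal R$, and a finite set $\mathcal C$ of candidate functions $g=(r,\tau,a)$ with values in $\Omega$ and $|r|\le S$.
>
> 1. *Pilot.* On the first sample, choose $\tilde g=(\tilde r,\tilde\tau,\tilde a)\in\mathcal C$ to minimize $\max_{g'\in\mathcal C}R_n(g,g')$ over $g$, where, with $0/0=0$,
> $$R_n(g,g')=\frac1n\sum_i\frac{\sqrt{p_{g'(X_i)}}-\sqrt{p_{g(X_i)}}}{\sqrt{p_{g'(X_i)}}+\sqrt{p_{g(X_i)}}}(Y_i,U_i).$$
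> 2. *Calibration, for constant $\tau_o$ and $a_o\equiv1$.* On the second sample, put $b_i=1+|\tilde r(X_i)|$ and
> $$\hat\tau=\tilde\tau+\frac{\sum_ib_i\,\psi_{\tilde r(X_i),\tilde\tau}(U_i)}{\sum_ib_i^2}.$$
> 3. *Regression.* On the second sample, choose $\hat r\in\mathcal R$ to minimize $\sum_i\big(Y_iw(U_i-\hat\tau)-r(X_i)\big)^2$.

In regime 1 we run only Step 3, with the true offset. For query-dependent timing we output the pilot, which is a $\rho$-estimator in the sense of [BB18].

## 4 Asymptotic and Minimax Rates for Linear Reward Functions

Let $r_o(X)=\langle\theta_o,X\rangle$ with $X\in\mathbb R^d$, $\|X\|_2\le1$ and $\|\theta_o\|_2\le S$. We model the unknown timing parameters as
$$\tau(X)=\langle\beta,\Phi(X)\rangle,\qquad a(X)=\langle\gamma,\Phi(X)\rangle .$$
Here $\Phi(X)\in\mathbb R^k$ is a bounded vector of known features, such as a constant and the length of the text. The parameter $\vartheta$ is $\theta$, $(\theta,\beta)$ or $(\theta,\beta,\gamma)$, according to the regime. It ranges over a compact set $\Theta$ on which $(r,\tau,a)(X)\in\Omega$ almost surely.

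**Theorem 1.** *Suppose that $\vartheta_o$ is interior to $\Theta$, and that $G=\mathbb E[XX^\top]$ and $\mathbb E[\Phi\Phi^\top]$ are invertible. In regime $\kappa$, the maximum likelihood estimator satisfies*
$$\sqrt n(\hat\theta-\theta_o)\xrightarrow{d}\mathcal N(0,\Sigma_\kappa),$$
*where $\Sigma_\kappa$ is the $\theta$-block of the inverse Fisher information. With $J=\mathbb E[t_o(X)XX^\top]$, we have $\Sigma_1=J^{-1}$ and*
$$J^{-1}\preceq\Sigma_\kappa\preceq C\,\mathbb E\Big[\frac{XX^\top}{(1+|r_o(X)|)^\kappa}\Big]^{-1},\qquad
\operatorname{tr}(G\Sigma_\kappa)\lesssim Sd+S^\kappa\min(k,d).$$

For $\kappa=1$ the estimator minimizes the loss of [EFJ25], and we include this case for comparison. In sandwich form, the covariance in [SSS25, Theorem 1] is $M_2^{-1}M_3M_2^{-1}$, where $M_p=\mathbb E[t_o^pXX^\top]$. The matrix Cauchy–Schwarz inequality gives $M_3\succeq M_2J^{-1}M_2$, so that covariance is at least $\Sigma_1$.

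The new cases are $\kappa=2$ and $\kappa=3$. In both, the larger power of $S$ is paid in only $O(k)$ directions. For fixed timing parameters the log-likelihood is a concave quadratic in $\theta$. Constant timing parameters therefore add only a one- or two-dimensional search.

With known timing we can also determine the finite-sample risk.

**Theorem 2.** *In regime 1, for all $n,d\ge1$ and $S\ge1$,*
$$\inf_{\hat r}\ \sup_{\mathcal D,\,\theta_o}\mathbb E\|\hat r-r_o\|^2\asymp\min\Big\{\frac{Sd}n,\frac{S^{3/2}}{\sqrt n}\Big\}+\frac{S^2}n .$$
*Ridge regression on the responses $Y_iw(T_i)$ attains this rate.*

This replaces the term $S^3/n$ in [EFJ25, Theorem 1] by the optimal $S^2/n$. It also gives the optimal dimension-free rate. Both theorems are proved in Appendix B.

## 5 Finite Sample Guarantees for General Reward Functions

Throughout this section $n\ge2$, and $\eta\ge1$ is a confidence parameter. The proofs are in Appendix C.

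### 5.1 Query-dependent timing

Define
$$\varepsilon_n^2=\min_{(r,\tau,a)\in\mathcal C}\Big\{\|r-r_o\|^2+S^3\|\tau-\tau_o\|^2+S\|a-a_o\|^2\Big\}+\frac{\log|\mathcal C|+\eta}n .$$
When $\mathcal C$ is a product of covers of three function classes, this is the usual entropy rate. For example, take models with $p$ bounded parameters in total, each $L$-Lipschitz in its parameters. These include neural networks with bounded weights, and for them $\varepsilon_n^2=O((p\log(2+npLS)+\eta)/n)$.

**Theorem 3.** *Let $\kappa\in\{2,3\}$, and let all candidates have $a\equiv1$ if $\kappa=2$. With probability at least $1-e^{-\eta}$,*
$$\|\tilde r-r_o\|^2\lesssim S^\kappa\varepsilon_n^2 .$$
*If the observations are instead i.i.d. from any law within total variation $\alpha$ of the model law, the bound holds with $\varepsilon_n^2+\alpha$ in place of $\varepsilon_n^2$.*

The second claim covers a fraction $\alpha$ of lapses or corrupted time stamps.

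### 5.2 The oracle rate without knowing the offset

Let $r_o\in\mathcal R$, let every member of $\mathcal R$ be bounded by $S$, and put
$$\mathcal F=\{\lambda(r-r_o):r\in\mathcal R,\ \lambda\in[0,1]\}.$$
A *critical radius* is any $\delta_n>0$ such that
$$\mathbb E\sup_{f\in\mathcal F,\ \|f\|\le\delta_n}\Big|\frac1n\sum_i\zeta_if(X_i)\Big|\le\delta_n^2,$$
where the $\zeta_i$ are independent standard Laplace variables. By contraction, one may take $1+\log n$ times the Rademacher radius used in [SSS25]. The usual bounds for linear and RKHS classes depend only on the variance of the multipliers, so they hold without this logarithm.

We call $\mathcal F$ *flat* if
$$\mathbb E\min\{f(X)^2,S\}\ge\tfrac12\|f\|^2\quad\text{for all }f\in\mathcal F\text{ with }\|f\|^2\le C_0S(\delta_n^2+\eta/n).$$
Here $C_0$ is an absolute constant fixed in the proof. Two standard conditions imply flatness.

- If $\|f\|_{L_4}\le M\|f\|$ on $\mathcal F$, flatness holds once $\delta_n^2+\eta/n\le c/M^4$. Indeed, $f^2-\min\{f^2,S\}\le f^4/S$.
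- If $\|f\|_\infty\le M\|f\|^{p}$ on $\mathcal F$ for some $p>0$, flatness holds once $\delta_n^2+\eta/n$ is small enough to force $\|f\|_\infty\le\sqrt S$.

**Theorem 4.** *Put $V=S$ if $\mathcal F$ is flat and $V=S^2$ otherwise. Each of the following holds with probability at least $1-Ce^{-\eta}$.*

*(a) In regime 1,*
$$\|\hat r-r_o\|^2\lesssim V\delta_n^2+\frac{S^2\eta\log n}n .$$

*(b) Let $\tau_o$ be an unknown constant and $a_o\equiv1$, and let all candidates have constant $\tau$ and $a\equiv1$. If $\eta\le n^{1/5}$ and $\varepsilon_n(S+\eta+\log n)\le c$, then*
$$\|\hat r-r_o\|^2\lesssim V\delta_n^2+\frac{S^2\eta\log n}n+S^4\varepsilon_n^4 .$$

Like the guarantee of [SSS25], part (b) consists of an oracle term and a higher-order first-stage term. Here the oracle term has the optimal power of $S$, the first-stage term is polynomial in $S$, and the offset is not supplied to the learner. For nonparametric classes in which $\varepsilon_n$ and $\delta_n$ decay at the same polynomial rate, the first term dominates once $n\ge\mathrm{poly}(S)$.

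## 6 Lower Bounds

**Theorem 5.** *In each setting below, every estimator has worst-case risk $\mathbb E\|\hat r-r_o\|^2$ at least the stated amount.*

*(a) Consider the linear model in regime $\kappa$. Let $1\le m\le d$ and $m^2\le nS^{2-\kappa}$, with $m\le k$ if $\kappa\ge2$. For a suitable $\Phi$ and a uniform design on $m$ points, the risk is at least $cS^\kappa m/n$. This holds over a family of only $2^m$ parameters.*

*(b) In regime 1, for each $m\le n$ there are a design and a class with $\delta_n^2\lesssim m/n$ for which the risk is at least $cS^2m/n$.*

*(c) Let there be a single query and let $a_o=1$. Let the non-decision time be an independent nonnegative random variable with unknown law and mean at most 1. Then the risk is at least $c\min\{1,e^{2S}/n\}$.*

Part (a) matches both terms of the trace bound in Theorem 1. It also matches Theorem 3, with $\mathcal C$ equal to the family of $2^m$ parameters, and the factor $V=S$ in Theorem 4. With $m=1$ and $\kappa=2$, it shows that an unknown constant offset costs $S^2/n$. Part (b) shows that $V=S^2$ is necessary without flatness. Part (c) shows that some structure on the non-decision time is needed for any polynomial bound. The proof is in Appendix D.

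## 7 Conclusion and future work

The exponential benefit of response times survives when the timing parameters are learned. An unknown non-decision time and an unknown barrier each cost one further power of $S$. Three questions remain.

**Computation.** The pilot searches over a finite cover, so Theorems 3 and 4(b) are statistical guarantees. A scalable pilot with the same Hellinger accuracy could replace it without changing the rest of the proof.

**The second-order term.** We do not know whether the factor $S^4$ in Theorem 4(b) is optimal.

**Richer timing models.** Our estimators use the shape of the time distribution, and we have not tested them on human data. It would be useful to know which restrictions on trial-to-trial variability avoid Theorem 5(c).

## References

[Ada08] R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* 13, 2008.

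[BB18] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46, 2018.

[BPY01] P. Biane, J. Pitman and M. Yor. Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bull. Amer. Math. Soc.* 38, 2001.

[CA81] R. Cheng and N. Amin. Maximum likelihood estimation of parameters in the inverse Gaussian distribution, with unknown origin. *Technometrics* 23, 1981.

[CCD+18] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, 2018.

[EFHJ26] F. Echenique, A. Fallah, B. Huang and M. I. Jordan. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987, 2026.

[EFJ25] F. Echenique, A. Fallah and M. I. Jordan. A general framework for estimating preferences using response time data. arXiv:2507.20403, 2025.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

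[LZR+24] S. Li, Y. Zhang, Z. Ren, C. Liang, N. Li and J. A. Shah. Enhancing preference-based linear bandits via human response time. arXiv:2409.05798, 2024.

[Men15] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[MR22] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[PW79] W. J. Padgett and L. J. Wei. Estimation for the three-parameter inverse Gaussian distribution. *Comm. Statist.* 8, 1979.

[SSS25] A. Sawarni, S. Sarmasarkar and V. Syrgkanis. Preference learning with response time: robust losses and guarantees. arXiv:2505.22820, 2025.

[WMG07] E.-J. Wagenmakers, H. van der Maas and R. Grasman. An EZ-diffusion model for response time and accuracy. *Psychon. Bull. Rev.* 14, 2007.

## A Properties of the Diffusion Model

### A.1 Density, moments and scores

In this subsection $b=1+|\mu|$.

**Density.** Girsanov's formula and the method of images give, for $t=u-\tau>0$,
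$$p_\nu(y,u)=\frac a{\sqrt{2\pi t^3}}\exp\Big(-\frac{(ay-\mu t)^2}{2t}\Big)\,q(t/a^2),\tag{1}$$
where
$$q(t)=\sum_{j\ge0}(-1)^j(2j+1)e^{-2j(j+1)/t}=\prod_{j\ge1}(1-e^{-4j/t})^3 .$$
The last equality is Jacobi's identity. The density factorizes in $y$ and $t$, so $Y$ and $T$ are independent. Since $x/(e^x-1)$ is decreasing,
$$|(\log q)'(t)|=\frac3t\sum_{j\ge1}\frac{4j/t}{e^{4j/t}-1}\le\frac34\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{\pi^2}8.\tag{2}$$

The product also gives $q(t)\lesssim e^{-ct}$, and $|(\log q)^{(l)}(t)|\lesssim t^{1-l}$ for $l=2,3$. We therefore have the following *regularity bounds* on compact subsets of $\Omega$, with constants that depend on the subset.

- The $\nu$-derivatives of $\log p_\nu$ of orders one to three are at most $C(t+1/t)^C$.
- Extended by zero to $u\le\tau$, both $p_\nu$ and $\sqrt{p_\nu}$ are twice continuously differentiable in $\nu$. They and these derivatives are at most $Ce^{-cu}$.

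**Moments.** We have $\mathbb Ee^{i\omega T}=\cosh(a\mu)/\cosh(a\sqrt{\mu^2-2i\omega})$. By the product formula for $\cosh$, the time $T$ is distributed as a sum of independent exponential variables with rates
$$\lambda_j=\frac{\mu^2}2+\frac{\pi^2(2j-1)^2}{8a^2}\asymp b^2+j^2,\qquad\text{and}\qquad\sum_j\lambda_j^{-p}\asymp b^{1-2p}\quad(p=1,2,3).\tag{3}$$
In particular $\mathbb ET\asymp b^{-1}$ and $\operatorname{Var}T\asymp b^{-3}$. Minkowski's inequality gives $\|T\|_{L_p}\le C_p/b$ for every $p$.

**Lemma 4.** *Let $N=aY/T-\mu$ and $Z=(a-|\mu|T)/\sqrt T$. The density of $Z$ is at most four times the standard normal density. Moreover, $1/T\lesssim b+Z^2$ and $\|N\|_{\psi_1}\lesssim\sqrt b$.*

*Proof.* By symmetry, let $\mu\ge0$. The map $t\mapsto z=(a-\mu t)/\sqrt t$ is decreasing, with $|dz/dt|\ge a/(2t^{3/2})$. Since $q\le1$ and $P(Y=1)\ge\frac12$, the density of $T$ is at most $2a(2\pi t^3)^{-1/2}e^{-z^2/2}$. This proves the first claim.

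The variable $N_+=a/T-\mu$ satisfies $aN_+^2=Z^2(N_++\mu)$. Hence $|N_+|\le Z^2/a+|Z|\sqrt{\mu/a}$, which gives the bound on $1/T$. The last claim follows because $|N|\le|N_+|+2\mu\mathbf 1\{Y=-1\}$ and $P(Y=-1)\le e^{-\mu}$. ∎

**Scores.** By (1) and (2), the scores for $\mu$, $\tau$ and $a$ are
$$\dot\ell_\mu=NT,\qquad\dot\ell_\tau=\frac3{2T}-\mu N-\frac{N^2}2+O(1),\qquad\dot\ell_a=\frac1a-YN+O(T).\tag{4}$$
Along a smooth curve $\nu(s)$ with score $\dot\ell_s$, Minkowski's inequality gives
$$H(P_{\nu(s_0)},P_{\nu(s_1)})\le8^{-1/2}\int_{s_0}^{s_1}\|\dot\ell_s\|_{L_2(P_{\nu(s)})}\,ds.\tag{5}$$
Applying this to a line segment and using Lemma 4, we get, for $|\mu|,|\mu'|\le S$,
$$H(P_\nu,P_{\nu'})\lesssim|\mu-\mu'|+S^{3/2}|\tau-\tau'|+S^{1/2}|a-a'|.\tag{6}$$

**Two Hellinger bounds.** Write $\mathbb E$ and $\mathbb E'$ for expectations under two laws at Hellinger distance $H$. Their total variation distance is at most $\sqrt2H$. Thus, for complex-valued $f$ with $|f|\le1$,
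$$|\mathbb Ef-\mathbb E'f|\le3H.\tag{7}$$
Next let $D=\mathbb EU-\mathbb E'U$. Cauchy–Schwarz applied to $\int(u-\mathbb EU)(p-p')$ gives $D^2\le4H^2(\operatorname{Var}U+\operatorname{Var}'U+D^2)$. For $H\le\frac14$, it follows that
$$|\mathbb EU-\mathbb E'U|\le3H\sqrt{\operatorname{Var}U+\operatorname{Var}'U}.\tag{8}$$

### A.2 Proof of Lemma 1

We may assume that $H$ is below a small absolute constant, since the claims are otherwise trivial. Let $\varphi_\nu(\omega)=\mathbb E_\nu e^{i\omega U}$. By (3),
$$-\log|\varphi_\nu(\omega)|=\tfrac12\sum_j\log(1+\omega^2/\lambda_j^2),\tag{9}$$
which does not depend on $\tau$. Let $b_0$ be a large absolute constant, chosen in Case 2.

**Case 1: $b\le b_0$.** Applying (7) to $Y$ gives $|a\mu-a'\mu'|\lesssim H$. Regard (9) at $\omega=1$ as a function of $(a\mu,a)$ on $[-2b_0,2b_0]\times[\frac12,2]$. It is continuously differentiable, and its derivative in the second argument is strictly positive. By (7), its values at the two parameters differ by $O(H)$. Hence $|a-a'|\lesssim H$, and then $|\mu-\mu'|\lesssim H$.

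**Case 2: $b>b_0$.** By symmetry, assume $\mu\ge|\mu'|$. Applying (7) to $Y$ shows that $\mu'>0$. Put $\omega=b^{3/2}$ and $b'=1+\mu'$.

*The drifts are comparable.* By (3) and (9), $|\varphi_\nu(\omega)|$ and $|\varphi_\nu(2\omega)|$ are bounded below by a positive constant. By (7), the same holds for $\nu'$. Keeping the first $\lceil b'\rceil$ terms of (9) for $\nu'$, and using Bernoulli's inequality, we obtain
$$C\ge b'\log(1+cb^3/b'^4)\ge\log(1+cb^3/b'^3).$$
For $b_0$ large, it follows that $\mu,\mu'\in[c_1b,b]$, where $c_1$ does not depend on $b_0$.

*Two shift-invariant quantities.* On this range $\mathbb Ee^{i\omega T}=e^{L_\omega}$, where
$$L_\omega=a\mu\Big(1-\sqrt{1-2i\omega/\mu^2}\Big)+\log(1+e^{-2a\mu})-\log\big(1+e^{-2a\sqrt{\mu^2-2i\omega}}\big).$$
Since $\operatorname{Re}\sqrt{\mu^2-2i\omega}\ge\mu$, the last two terms and their first derivatives in $(\log a,\log\mu)$ are $O(e^{-cb})$. With $x=\omega/\mu^2\asymp b^{-1/2}$, the first term is the convergent series
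$$a\mu\,(ix-x^2/2-ix^3/2+\cdots),$$
which has real coefficients as a series in $ix$.

Define $A=-\operatorname{Re}L_\omega$ and $B=\operatorname{Im}(2L_\omega-L_{2\omega})$. The series gives
$$\log A=\log\frac{a\omega^2}{2\mu^3}+E_1,\qquad\log B=\log\frac{3a\omega^3}{\mu^5}+E_2.\tag{10}$$
Up to exponentially small terms, $E_1$ and $E_2$ are analytic functions of $x^2$ that vanish at zero. They and their gradients in $(\log a,\log\mu)$ are therefore $O(1/b)$ on the rectangle $a\in[\frac12,2]$, $\mu\in[c_1b,b]$. In particular, $A\asymp1$ and $B\asymp b^{-1/2}$.

Now $e^{-A}=|\varphi_\nu(\omega)|$, and $B$ is the argument of $\varphi_\nu(\omega)^2/\varphi_\nu(2\omega)$. All the moduli involved are bounded below, and $B,B'\in(0,1)$ for $b_0$ large. So (7) gives $|A-A'|+|B-B'|\lesssim H$.

*Inversion.* Put $l_1=\log(a/a')$ and $l_2=\log(\mu/\mu')$. By (10),
$$|l_1-3l_2|\le CH+\frac Cb(|l_1|+|l_2|),\qquad|l_1-5l_2|\le C\sqrt b\,H+\frac Cb(|l_1|+|l_2|).$$
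For $b_0$ large, these imply $|l_1|+|l_2|\lesssim\sqrt b\,H$. Thus $|\mu-\mu'|+|a-a'|\lesssim b^{3/2}H$. If $a=a'$, the first inequality alone gives $|l_2|\lesssim H$, so $|\mu-\mu'|\lesssim bH$.

**The offset.** In both cases, (8) gives $|\mathbb EU-\mathbb E'U|\lesssim H$. The mean $\mathbb ET=\sum_j\lambda_j^{-1}$ is Lipschitz in $(\mu,a)$ with an absolute constant. Hence $|\tau-\tau'|\lesssim b^{3/2}H$. ∎

### A.3 Proof of Lemma 2

Here $b=1+|\mu|$ and $\omega=b^{3/2}$. Consider any $s\ge0$ with $1+\sqrt{2s}\in[b/2,2b]$, and write $\lambda_j=s+\pi^2(2j-1)^2/8$. Since $\omega\lesssim\lambda_j$, (3) gives
$$\operatorname{Re}K'(s)=\sum_j\frac{\omega^2}{\lambda_j(\lambda_j^2+\omega^2)}\asymp b^{-2},\qquad-\operatorname{Im}K'(s)=\sum_j\frac\omega{\lambda_j^2+\omega^2}\asymp b^{-3/2}.$$
Differentiating a summand multiplies it by a factor of size at most $3/\lambda_j\lesssim b^{-2}$. Therefore
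$$|\operatorname{Re}K''|\lesssim b^{-4},\qquad|\operatorname{Im}K''|\lesssim b^{-7/2},\qquad|\Lambda(z)|\lesssim|\operatorname{Re}z|+b^{-1/2}|\operatorname{Im}z|.\tag{11}$$
By (3) and (9), $|e^{-K(s_\mu)}|\lesssim1$. Hence $|\psi_{\mu,\tau}|\lesssim1$.

The remaining claims are now trivial if $H$ exceeds a small constant, so assume that it does not. Lemma 1 gives $1+|\mu'|\in[b/2,2b]$ and $|s_{\mu'}-s_\mu|\lesssim b^2H$. We have
$$\mathbb E_{\nu'}\psi_{\mu,\tau}(U)=\Lambda(e^D-1),\qquad D=i\omega(\tau'-\tau)+K(s_{\mu'})-K(s_\mu).$$
The real-linear map $\Lambda$ annihilates $K'(s_\mu)$, and $|\Lambda(K'')|\lesssim b^{-4}$ by (11). Taylor's theorem gives
$$\Lambda(D)=b(\tau'-\tau)+O(H^2).\tag{12}$$

To bound $D$ itself, put $K_c(s)=K(s)-i\omega\sum_j\lambda_j^{-1}$. Then
$$D=i\omega(\mathbb E_{\nu'}U-\mathbb E_\nu U)+K_c(s_{\mu'})-K_c(s_\mu),\qquad|K_c'(s)|=\Big|\sum_j\frac{\omega^2}{\lambda_j^2(\lambda_j-i\omega)}\Big|\lesssim b^{-2}.$$
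By (8), the difference of the means is $O(b^{-3/2}H)$. Hence $|D|\lesssim H$.

It follows that $\Lambda(e^D-1)=\Lambda(D)+O(H^2)$, and (12) proves the expansion. Finally, (12) and $|D|\lesssim H$ give $b|\tau'-\tau|\lesssim H$. ∎

### A.4 Proof of Lemma 3

Multiply the denominator and the numerator of $w$ by $2(2\pi t^3)^{-1/2}e^{-1/(2t)}$, and call the results $f_0$ and $f_1$. These are the classical densities [BPY01] with
$$\int_0^\infty e^{-\mu^2t/2}f_0(t)\,dt=\frac1{\cosh\mu},\qquad\int_0^\infty e^{-\mu^2t/2}f_1(t)\,dt=\frac\mu{\sinh\mu}.$$
By (1), $\mathbb E[Yw(T)]=\sinh\mu\int e^{-\mu^2t/2}f_1(t)\,dt=\mu$.

On $(0,1]$ we have $q\ge q(1)>0$. The defining series then show that $w(t)-(1/t-1)$ and its derivative are bounded there. On $[1,\infty)$ we use the dual series
$$f_0(t)=\frac\pi2\sum_{j\ge0}(-1)^j(2j+1)e^{-(2j+1)^2\pi^2t/8},\qquad f_1(t)=\pi^2\sum_{j\ge1}(-1)^{j+1}j^2e^{-j^2\pi^2t/2}.$$
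They give $f_0\asymp e^{-\pi^2t/8}$ and $|f_0'|+|f_1|+|f_1'|\lesssim f_0$, so $w$ and $w'$ are bounded on this range.

Thus $|w(t)-1/t|\lesssim1$ and $|w'(t)|\lesssim1+t^{-2}$ for all $t>0$. In particular $Yw(T)-\mu=N+O(1)$, and Lemma 4 completes the proof. ∎

## B Guarantees for Linear Reward Classes

### B.1 Proof of Theorem 1

**Information bounds.** The regularity bounds justify differentiation under the integral sign. So the scores have mean zero, the information identity holds, and the information matrix $I(\nu)$ of $P_\nu$ is continuous in $\nu$.

Apply (5) and Lemma 1 to $\nu$ and $\nu+sv$, and let $s\downarrow0$. With $b=1+|\mu|$, this gives
$$v^\top I(\nu)v\gtrsim b^{-3}\|v\|_2^2,\qquad\text{and}\qquad v^\top I(\nu)v\gtrsim b^{-2}v_\mu^2\quad\text{if }v_a=0.$$
Also $-\partial_\mu^2\log p_\nu=T$, so $I_{\mu\mu}=\mathbb ET\asymp b^{-1}$.

Averaging over $X$ shows that the information matrix $\mathcal I$ at $\vartheta_o$ is invertible and has $\theta$-block $J$. It also shows that, for every direction $v$ with $\theta$-component $v_\theta$,
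$$v^\top\mathcal Iv\gtrsim\mathbb E\big[(1+|r_o(X)|)^{-\kappa}\langle v_\theta,X\rangle^2\big].$$
The minimum of the left side over the other components of $v$ is $v_\theta^\top\Sigma_\kappa^{-1}v_\theta$. This proves the upper bound on $\Sigma_\kappa$.

By block inversion, $\Sigma_\kappa=J^{-1}+\Gamma$, where $\Gamma\succeq0$ has rank at most $\min(2k,d)$. We have $J^{-1}\preceq CSG^{-1}$ and $\Gamma\preceq\Sigma_\kappa\preceq CS^\kappa G^{-1}$. The trace bound follows.

**A preliminary rate.** The support of $U$ depends on the parameter, so we localize the estimator before expanding the likelihood. For the rest of this proof, constants may depend on the model.

Let $p_\vartheta$ denote the density of one observation. Lemma 1 and the invertibility assumptions give $H^2(p_\vartheta,p_{\vartheta_o})\ge c\|\vartheta-\vartheta_o\|_2^2$ on $\Theta$.

Cover $\Theta$ by $n^{O(1)}$ balls of radius $1/n$ with centres $\vartheta_j\in\Theta$. By the regularity bounds, all densities in ball $j$ are at most $\bar p_j=p_{\vartheta_j}+Cn^{-1}e^{-cu}$, for $u\ge0$. We have $\int\bar p_j=1+O(1/n)$ and $H^2(\bar p_j,p_{\vartheta_j})=O(1/n)$. Hence
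$$\int\sqrt{\bar p_j\,p_{\vartheta_o}}\le1+\frac Cn-\frac12H^2(p_{\vartheta_j},p_{\vartheta_o}).$$
If $\hat\vartheta$ lies in ball $j$, the product of $\sqrt{\bar p_j/p_{\vartheta_o}}$ over the sample is at least 1. By Markov's inequality, this has probability at most $C\exp(-cn\|\vartheta_j-\vartheta_o\|_2^2)$. A union bound gives $\|\hat\vartheta-\vartheta_o\|_2=O_P(\sqrt{\log n/n})$.

**Normality.** By Lemma 4, $\max_i1/T_i=O_P(\log n)$. So, with probability tending to one, every parameter within $n^{-1/3}$ of $\vartheta_o$ satisfies $U_i-\tau(X_i)\in[T_i/2,2T_i]$ for all $i$.

On this ball the average log-likelihood is smooth. Its third derivatives are bounded by $Cn^{-1}\sum_i(T_i+1/T_i)^C=O_P(1)$, and its Hessian at $\vartheta_o$ tends to $-\mathcal I$. Expanding the score equation gives
$$\sqrt n(\hat\vartheta-\vartheta_o)=\mathcal I^{-1}n^{-1/2}\sum_i\nabla\log p_{\vartheta_o}(X_i,Y_i,U_i)+o_P(1).$$
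The central limit theorem completes the proof. ∎

### B.2 Proof of Theorem 2

Suppose that $\|X\|_2\le1$, $\mathbb E[W\mid X]=\langle\theta_o,X\rangle$ and $\operatorname{Var}(W\mid X)\le\sigma^2$. By [MR22, Theorem 1], the minimizer of $\frac1n\sum_i(W_i-\langle\theta,X_i\rangle)^2+\lambda\|\theta\|_2^2$ has risk at most
$$\Big(1+\frac1{\lambda n}\Big)^2\lambda\|\theta_o\|_2^2+\Big(1+\frac1{\lambda n}\Big)\frac{\sigma^2\operatorname{tr}[(G+\lambda I)^{-1}G]}n .$$
By Lemma 3, this applies to $W=Yw(T)$ with $\sigma^2\lesssim S$. For $\lambda\ge1/n$ the bound is $O(\lambda S^2+S\min\{d,1/\lambda\}/n)$. Take $\lambda=1/n$ if $d\le\sqrt{nS}$, and $\lambda=\max\{1/n,(nS)^{-1/2}\}$ otherwise. This proves the upper bound.

Theorem 5(a) with $\kappa=1$ and $m=\min\{d,\lfloor\sqrt{nS}\rfloor\}$ gives the first term of the lower bound. For the second term, let $X=e_1$ with probability $1/(2n)$ and $X=0$ otherwise, and let $\theta_o=\pm Se_1$. With probability at least $\frac12$, the sample carries no information about the sign. The risk is therefore at least $S^2/(4n)$. ∎

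## C Finite Sample Rates for General Reward Functions

### C.1 Proof of Theorem 3

Let $P$ be the law of one observation. Let $H_g$ be its Hellinger distance to the law defined by $\mathcal D$ and the candidate $g$.

By [BB18, Proposition 3], there are absolute constants $c_2,C_2>0$ such that the following holds for any $P$. Each summand of $R_n(g,g')$ has mean at most $C_2H_g^2-c_2H_{g'}^2$ and second moment at most $C_2(H_g^2+H_{g'}^2)$. The summands lie in $[-1,1]$.

Let $g_*$ minimize $H_g$ over $\mathcal C$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\eta}$,
$$R_n(g_*,g)\le A-\frac{c_2}2H_g^2\quad\text{for all }g\in\mathcal C,\qquad A=C\Big(H_{g_*}^2+\frac{\log|\mathcal C|+\eta}n\Big).$$
Since $R_n$ is antisymmetric, the definition of $\tilde g$ gives
$$\frac{c_2}2H_{\tilde g}^2-A\le R_n(\tilde g,g_*)\le\max_gR_n(\tilde g,g)\le\max_gR_n(g_*,g)\le A.$$

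Write $g_o=(r_o,\tau_o,a_o)$. The squared Hellinger distance from $P$ to the model law is at most $\alpha$. The triangle inequality and (6) therefore give
$$\mathbb E_XH^2(P_{\tilde g(X)},P_{g_o(X)})\lesssim\varepsilon_n^2+\alpha.\tag{13}$$
Applying Lemma 1 at each $X$ finishes the proof. ∎

### C.2 Regression with perturbed responses

Put $\xi_i=Y_iw(T_i)-r_o(X_i)$. The next lemma allows perturbations that depend arbitrarily on the data. Theorem 4(a) is the case $h=0$.

**Lemma 5.** *With probability at least $1-Ce^{-\eta}$, the following holds for all $h\in\mathbb R^n$. Every least-squares fit $\hat r\in\mathcal R$ to the responses $r_o(X_i)+\xi_i+h_i$ satisfies*
$$\|\hat r-r_o\|^2\lesssim V\delta_n^2+\frac{S^2\eta\log n}n+\|h\|_n^2 .$$

*Proof.* We use [Ada08, Theorem 4] in the following form. Let $Q$ be the supremum of the absolute empirical means of a class of centred functions, with variances at most $\sigma^2$ and envelope $F$. Then, with probability at least $1-4e^{-\eta}$,
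$$Q\lesssim\mathbb EQ+\sigma\sqrt{\eta/n}+\big\|\max_{i\le n}F_i\big\|_{\psi_1}\,\eta/n.\tag{14}$$

Since $\mathcal F$ is star-shaped, its Laplace complexity at any radius $\rho\ge\delta_n$ is at most $\rho\delta_n$. By Jensen's inequality, the same bound holds for its Rademacher complexity.

Put $L=\sqrt S$ in the flat case and $L=2S$ otherwise. Define
$$\rho_1^2=C_0L^2(\delta_n^2+\eta/n),\qquad\rho_2^2=\rho_1^2+S^2\eta\log n/n.$$

*Lower isometry.* Let $\phi(z)=\min\{z^2,L^2\}$. In both cases, $\mathbb E\phi(f)\ge\rho_1^2/2$ for every $f\in\mathcal F$ with $\|f\|=\rho_1$. The function $\phi$ is $2L$-Lipschitz, vanishes at zero and is bounded by $L^2$. Also $\mathbb E\phi(f)^2\le L^2\|f\|^2$. Symmetrization, contraction and (14) give
$$\sup_{f\in\mathcal F,\ \|f\|\le\rho_1}\Big|\frac1n\sum_i\phi(f(X_i))-\mathbb E\phi(f)\Big|\lesssim L\rho_1\delta_n+L\rho_1\sqrt{\eta/n}+L^2\eta/n.$$
For $C_0$ large, the supremum is thus at most $\rho_1^2/4$. By rescaling,
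$$\|f\|_n\ge\|f\|/2\quad\text{for all }f\in\mathcal F\text{ with }\|f\|\ge\rho_1.\tag{15}$$

*The noise term.* By Lemma 3, given the queries, the $\xi_i$ are independent and centred, and $P(|\xi_i|>z\mid X_i)\le2P(C\sqrt S|\zeta_i|>z)$. Symmetrization and the tail comparison principle [LT91, Lemma 4.6] give
$$\mathbb E\sup_{f\in\mathcal F,\ \|f\|\le\rho_2}|\langle\xi,f\rangle_n|\lesssim\sqrt S\,\rho_2\delta_n .$$
In (14) we may take $\sigma\lesssim\sqrt S\rho_2$ and $\|\max_iF_i\|_{\psi_1}\lesssim S^{3/2}\log n$. The supremum is therefore $O(\rho_2^2)$ with probability at least $1-4e^{-\eta}$. By rescaling,
$$|\langle\xi,f\rangle_n|\lesssim\rho_2\|f\|\quad\text{for all }f\in\mathcal F\text{ with }\|f\|\ge\rho_2.\tag{16}$$

*Conclusion.* Let $f=\hat r-r_o$. Optimality gives $\|f\|_n^2\le2\langle\xi+h,f\rangle_n$, and hence $\|f\|_n^2\le4\langle\xi,f\rangle_n+4\|h\|_n^2$. Either $\|f\|<\rho_2$, or (15) and (16) give $\|f\|^2\lesssim\rho_2\|f\|+\|h\|_n^2$. In both cases $\|f\|^2\lesssim\rho_2^2+\|h\|_n^2$. ∎

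### C.3 Proof of Theorem 4(b)

By Lemma 5, it suffices to bound $\|h\|_n$ for
$$h_i=Y_i\big(w(U_i-\hat\tau)-w(T_i)\big).$$
Each event used below fails with probability $O(e^{-\eta})$. Condition on a first sample for which (13) holds, with $\alpha=0$.

**Error of the offset.** By Lemma 2 and (13), $|\tilde\tau-\tau_o|\lesssim\varepsilon_n$. Since $S\varepsilon_n\le c$, we have $b_i|\tilde\tau-\tau_o|\le1$ for all $i$.

Put $H_i=H(P_{\tilde g(X_i)},P_{g_o(X_i)})$ and $\bar b^2=\frac1n\sum_ib_i^2\ge1$. Bernstein's inequality gives $\frac1n\sum_iH_i^2\lesssim\varepsilon_n^2$. By the definition of $\hat\tau$,
$$\hat\tau-\tau_o=\frac1{n\bar b^2}\sum_ib_i\big[\psi_{\tilde r(X_i),\tilde\tau}(U_i)-b_i(\tau_o-\tilde\tau)\big].$$
Given the queries, the brackets are independent and bounded. By Lemma 2, their means are $O(H_i^2)$. Hoeffding's inequality and $b_i\le2S$ give
$$|\hat\tau-\tau_o|\lesssim\frac{\sqrt{\eta/n}+S\varepsilon_n^2}{\bar b}\lesssim\varepsilon_n.\tag{17}$$

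**Effect on the responses.** Put $\ell=\eta+\log n$ and $b_i^o=1+|r_o(X_i)|$. By Lemma 4, $1/T_i\lesssim b_i^o+Z_i^2$ and $\max_iZ_i^2\lesssim\ell$. The assumption $\varepsilon_n(S+\ell)\le c$ and (17) then give $|\hat\tau-\tau_o|\le T_i/2$ for all $i$. Lemma 3 yields
$$\|h\|_n^2\lesssim(\hat\tau-\tau_o)^2\cdot\frac1n\sum_i\big((b_i^o)^4+Z_i^8\big).$$

Bernstein's inequality, applied to $\min\{Z_i^8,C\ell^4\}$, gives $\frac1n\sum_iZ_i^8\lesssim1+\ell^4\eta/n$. This is $O(1)$ because $\eta\le n^{1/5}$. By Lemma 1, $b_i^o\le b_i+CSH_i$. Hence
$$\frac1n\sum_i(b_i^o)^4\le\frac{4S^2}n\sum_i(b_i^o)^2\lesssim S^2(\bar b^2+S^2\varepsilon_n^2)\lesssim S^2\bar b^2 .$$
The factor $\bar b^2$ cancels against (17), and we obtain $\|h\|_n^2\lesssim S^2\eta/n+S^4\varepsilon_n^4$. ∎

## D Proofs of the Lower Bounds

### D.1 Least favourable curves

For $\mu_0\ge\frac14$ and $\mu\in[\mu_0,\frac{33}{32}\mu_0]$, define
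$$\nu_1(\mu)=\big(\mu,\tfrac12,1\big),\qquad
\nu_2(\mu)=\Big(\mu,\ \frac12+\frac1{\mu_0}-\frac1\mu,\ 1\Big),\qquad
\nu_3(\mu)=\Big(\mu,\ \frac12+\frac1{\mu_0}-\frac{\mu^2}{\mu_0^3},\ \frac{\mu^3}{\mu_0^3}\Big).$$
All three curves lie in $\Omega$. The second keeps $\tau+a/\mu$ fixed, and the third also keeps $a/\mu^3$ fixed. For large drift, these quantities approximate the mean and the variance of $U$.

**Lemma 6.** *We have $H^2(P_{\nu_\kappa(\mu)},P_{\nu_\kappa(\mu_0)})\lesssim(\mu-\mu_0)^2/\mu_0^\kappa$.*

*Proof.* By (5), it suffices to show that the score along $\nu_\kappa$ has $L_2$ norm $O(\mu^{-\kappa/2})$. In each fixed $L_p$, (3) and Lemma 4 give $N=O(\mu^{1/2})$, $T=O(\mu^{-1})$ and $1/T=O(\mu)$. This settles $\kappa=1$, where the score is $NT$.

All scores have $L_4$ norm polynomial in $\mu$, and $P(Y=-1)\le e^{-\mu}$. By Cauchy–Schwarz, it is enough to consider the event $Y=1$. There $(\mu+N)T=a$, so
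$$NT=\frac{aN}\mu-\frac{N^2T}\mu=\frac{aN}\mu-\frac{aN^2}{\mu^2}+\frac{N^3T}{\mu^2}.$$
Substituting into (4), the scores along $\nu_2$ and $\nu_3$ are
$$\dot\ell_\mu+\frac{\dot\ell_\tau}{\mu^2}=-\frac{N^2T}\mu+\frac{3/T-N^2}{2\mu^2}+O(\mu^{-2})$$
and
$$\dot\ell_\mu-\frac{2a}{\mu^2}\dot\ell_\tau+\frac{3a}\mu\dot\ell_a=\frac{N^3T-3N}{\mu^2}+O\Big(\frac1{\mu^2}+\frac T\mu\Big).$$
Their $L_2$ norms are $O(\mu^{-1})$ and $O(\mu^{-3/2})$, respectively. ∎

### D.2 Proof of Theorem 5

**(a)** Let $\mathcal D$ be uniform on the points $x_1=e_1/2$ and $x_j=(e_1+e_j)/2$ for $2\le j\le m$. Let $\Phi(x_j)=e_j$, so that the timing parameters can be set separately at each point.

Put $\mu_0=S/4$ and $\Delta^2=c_3S^\kappa m/n$, where $c_3$ is a small constant. Then $m\Delta^2\le c_3S^2$, and in particular $\Delta\le\mu_0/32$.

For $\sigma\in\{0,1\}^m$, assign to $x_j$ the parameter $\nu_\kappa(\mu_j)$, where $\mu_j=\mu_0+\sigma_j\Delta$. These drifts are realized by $\theta_1=2\mu_1$ and $\theta_j=2(\mu_j-\mu_1)$ for $2\le j\le m$, with all other coordinates zero. We have $\|\theta\|_2\le S/2+4\Delta\sqrt m\le S$.

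By Lemma 6, changing one coordinate of $\sigma$ moves the law of one observation by $O(\Delta^2/(mS^\kappa))=O(c_3/n)$ in squared Hellinger distance. For $c_3$ small, the two laws of the full sample are within total variation $\frac12$. The loss is $\frac1m\sum_j(\hat r(x_j)-\mu_j)^2$. Assouad's lemma now bounds the risk below by $c\Delta^2$.

**(b)** Give mass $1/(2n)$ to each of $m$ points, and the remaining mass to one further point. Let $\mathcal R$ consist of all functions bounded by $S$ that vanish at the further point. This class spans a space of dimension $m$, so $\delta_n^2=2m/n$ is admissible.

Draw the $m$ reward values independently and uniformly from $\{\pm S\}$. Each point is unobserved with probability at least $\frac12$. In that case its posterior squared error is at least $S^2$. The Bayes risk is therefore at least $S^2m/(4n)$.

**(c)** Let $\mu'=S$ and $\mu=S-\Delta$, where $\Delta=c_4\min\{1,e^S/\sqrt n\}$ and $c_4$ is small. The rates in (3) satisfy $\lambda_j\le\lambda_j'$.

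Let $D_j$ be independent, with $D_j=0$ with probability $\lambda_j/\lambda_j'$ and $D_j\sim\mathrm{Exp}(\lambda_j)$ otherwise. Comparing Laplace transforms shows that the independent sum $\mathrm{Exp}(\lambda_j')+D_j$ has law $\mathrm{Exp}(\lambda_j)$. With $D=\sum_jD_j$, we get
$$T_\mu\overset d=T_{\mu'}+D,\qquad\mathbb ED\le\mathbb ET_\mu\le1.$$

So drift $\mu$ with no delay and drift $\mu'$ with delay $D$ give the same law of $U$. In both models $U$ is independent of $Y$, so only the choices can distinguish them.

The Fisher information of $Y$ is $\cosh^{-2}\mu\lesssim e^{-2S}$ on $[S-1,S]$. The two laws of the sample are therefore at squared Hellinger distance $O(n\Delta^2e^{-2S})=O(c_4^2)$. Le Cam's two-point bound gives risk at least $c\Delta^2$. ∎
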